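\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bF{{\mathbb F}}
\def\bL{{\mathbb L}}
\def\bN{{\mathbb N}}
\def\bS{{\mathbb S}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\Ex{\mathbf{E}_x}
\def\Px{\mathbf{P}_x}
\def\one{\mathbf{1}}
\def\MSE{\mathrm{MSE}}

\begin{document}

\title[Density estimation and optimal stopping]
{Pointwise density estimation on spaces associated with Markov semigroups, and optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
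We determine the minimax mean squared error for estimating a density of any smoothness $s>0$ at any point of a probability space carrying a Markov semigroup with a heat kernel. No doubling condition, Gaussian bound, continuity or symmetry is assumed. Up to an additive term $1/n$, and to constants that do not depend on the space, the risk is the value of a stopping problem for the associated Markov process. It is attained by kernel estimators whose bandwidth is a stopping time. The upper bound holds also in infinite measure and yields the rate $n^{-2s/(2s+d)}$ of Cleanthous, Georgiadis and White from an on-diagonal heat kernel bound alone. For symmetric semigroups on probability spaces we prove that this bound is also necessary. We treat unknown smoothness, and compute the risk on spheres, uniformly in the dimension, and on infinite-dimensional tori.
\end{abstract}


\maketitle

\section{Introduction}

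Many sample spaces come with a natural random motion. Brownian motion on a sphere, a diffusion on a fractal and a system of infinitely many particles are typical cases. The motion provides a notion of smoothness for densities and a way of smoothing data. Given independent observations $X_1,\dots,X_n$ with a smooth density $f$, we ask which feature of the motion decides how well $f(x)$ can be estimated.

The Euclidean theory is presented in \cite{Tsybakov}. In the framework of \cite{CKP}, kernel estimators were constructed in \cite{CGKPP} and studied further in \cite{CGP}. Our starting point is \cite[Theorems 3.1 and 4.1]{CGW}, by which a spectral kernel estimator satisfies
\begin{equation}\label{CGW}
\sup_{x}\mathbb{E}\big[(\hat f_n(x)-f(x))^2\big]\le c\max\big(\|f\|_\infty,\|f\|^2_{\dot\cH^s}\big)\,n^{-\frac{2s}{2s+d}}.
\end{equation}
There the measure is doubling, of dimension $d$, and non-collapsing. The heat kernel is symmetric, has Gaussian decay and is H\"older continuous. The constant depends on all these data, and no lower bound is proved.

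Later work includes \cite{GP}, on the circle and the sphere. For singular Euclidean domains, \cite{BK} obtain matching pointwise bounds under polynomial volume growth and a Bernstein--Markov condition, and for two examples beyond these conditions. Their classes are defined by polynomial approximation and differ from the operator classes used here. Euclidean spaces of growing dimension are considered in \cite{McD}. At the abstract level, \cite{DL} reduce the estimation of a linear functional on a convex class to a modulus of continuity. That modulus still has to be evaluated, and this is where geometric assumptions normally enter.

We dispense with such assumptions. Our setting is the following.

\smallskip
I. $\cM$ is a standard Borel space, for instance a complete separable metric space, and $\mu$ is a $\sigma$-finite measure on it.

\smallskip
II. The operators $P_tu(x)=\int p_t(x,y)u(y)\,d\mu(y)$, $t>0$, have a kernel $p_t(x,y)\ge0$, measurable in $(t,x,y)$, and satisfy:

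\noindent(i) \emph{Markov property:} $P_t1=1$ and $P_tP_ru=P_{t+r}u$ at every point, for bounded $u$.

\noindent(ii) \emph{Invariance:} $\int P_tu\,d\mu=\int u\,d\mu$ for $u\ge0$.

\smallskip
Let $(Z_t)$ be the associated Markov process started at $x$. For a stopping time $\tau$, let $q_\tau$ be the density of $Z_\tau$. The paper makes three contributions.

$(\alpha)$ When $\mu(\cM)=1$, we show that the minimax risk at $x$ over a unit ball of smoothness $s$ is, up to an additive $1/n$, of the \emph{exact order}
\[
\inf_\tau\Big\{\big(\Ex\min(\tau^{s/2},1)\big)^2+\frac1n\int q_\tau^2\,d\mu\Big\}.
\]
The constants depend neither on the space and the semigroup, nor on $x$ and $n$. The upper bound holds for every $\mu$ and implies (\ref{CGW}). Unknown smoothness is handled by replacing $n$ with $n/\log n$; see Section \ref{S:main}.

$(\beta)$ We express the risk at the worst point through a volume profile of the semigroup, and deduce a \emph{necessary and sufficient} condition for the rate in (\ref{CGW}); see Section \ref{S:profile}.

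$(\gamma)$ We compute the risk in several \emph{examples}. In one of them no spectral kernel estimator is consistent in mean square, although the minimax rate is polynomial; see Section \ref{S:ex}.

Section \ref{S:back} contains the background and the definition of the estimators.

\smallskip
\noindent\emph{Notation:} We fix $m\in\bN$ and $s_0\in(0,1]$, and always take $s_0\le s\le 2m-1$. Every $s>0$ is covered by some such choice. The letters $c,C$ denote positive constants depending \emph{only on $m$ and $s_0$}, whose values may change. Functions are measurable and defined everywhere, $\|\cdot\|_\infty$ is the supremum over all points, and $\|\cdot\|_p$, $p=1,2$, is the norm of $\bL^p(\mu)$. We put $P_0=I$.

\section{Density estimation on spaces associated with semigroups: background}\label{S:back}

\subsection{Semigroup calculus}
Let $S_t:=t^{-1}\int_0^tP_r\,dr$. A bounded function $v$ is called \emph{smooth} if it comes with bounded functions $v^{(0)}=v,v^{(1)},\dots,v^{(m)}$ such that
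\[
P_tv^{(i)}-v^{(i)}=\int_0^tP_rv^{(i+1)}dr,\qquad t>0,\ 0\le i<m.
\]
Iterating this identity gives
\begin{gather}
\Big\|P_tv-\sum_{i<m}\frac{t^i}{i!}v^{(i)}\Big\|_\infty\le t^m\|v^{(m)}\|_\infty,\label{taylor}\\
\|(I-P_{r_1})\cdots(I-P_{r_m})v\|_\infty\le r_1\cdots r_m\|v^{(m)}\|_\infty.\label{diff}
\end{gather}
We write $[v]_t:=\|v\|_\infty+t^m\|v^{(m)}\|_\infty$. The semigroup property gives
\begin{equation}\label{commute}
t(P_r-I)S_t=rS_r(P_t-I).
\end{equation}
Hence, for bounded $u$, the function $v=S_t^mu$ is smooth, with $v^{(i)}=t^{-i}(P_t-I)^iS_t^{m-i}u$. In particular
\begin{equation}\label{smoothing}
\|(I-P_r)^mS_t^mu\|_\infty\le2^m\min(1,r/t)^m\|u\|_\infty.
\end{equation}

We shall use the Hopf--Dunford--Schwartz maximal theorem \cite[Section VIII.7]{DS}. If $(T_t)$ is a strongly measurable semigroup of positive operators on $\bL^1(\nu)$ that contracts the norms of $\bL^1(\nu)$ and $\bL^\infty(\nu)$, then
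\begin{equation}\label{HDS}
\Big\|\sup_{t>0}\frac1t\int_0^tT_r|u|\,dr\Big\|_{\bL^2(\nu)}\le3\|u\|_{\bL^2(\nu)}.
\end{equation}
In our applications, strong measurability follows from the joint measurability of the kernel and the separability of $\bL^1(\nu)$.

\subsection{Kernel density estimators on $(\cM,P_t)$}
Fix $x\in\cM$. Under $\Px$, let $(Z_t)_{t\ge0}$ be the coordinate Markov process with $Z_0=x$ and transition operators $P_t$, and let $U$ be an independent uniform variable on $[0,1]$.

A \emph{rule} is a stopping time $\tau$ of the filtration $\mathcal F_t=\sigma(U,Z_r:r\le t)$ that takes finitely many values, all in $(0,\infty]$. No regularity of paths will therefore be needed. The measure $\Px(Z_\tau\in\cdot\,,\tau<\infty)$ is dominated by a finite sum of measures $p_t(x,\cdot)\mu$, so it has a density $q_\tau$.

Let $k$ be the polynomial of degree less than $m$ determined by
\begin{equation}\label{moments}
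\int_0^1k(a)a^i\,da=(-1)^i,\qquad0\le i<m,
\end{equation}
and put $\bar k:=\max_{[0,1]}|k|$ and $Q_t:=\int_0^1k(a)P_{at}\,da$. By (\ref{taylor}), $Q_t$ imitates the semigroup at time $-t$.

\begin{definition}
The kernel and the kernel density estimator of a rule $\tau$ are
\[
\cK_\tau(y):=\Ex\Big[\int_0^1k(a)p_{a\tau}(Z_\tau,y)\,da;\ \tau<\infty\Big],\qquad
\hat f_{n,\tau}(x):=\frac1n\sum_{i=1}^n\cK_\tau(X_i).
\]
\end{definition}

The kernel is a deterministic function, defined almost everywhere. By Fubini's theorem $\|\cK_\tau\|_1\le\bar k$ and, for bounded $u$,
\begin{equation}\label{action}
\int\cK_\tau u\,d\mu=\Ex[Q_\tau u(Z_\tau);\ \tau<\infty].
\end{equation}

If $P_t=e^{-tL}$ is self-adjoint and $\tau=h^2$ is constant, then $\cK_\tau$ is a spectral kernel as in \cite{CGKPP}, with bandwidth $h$ and symbol $\int_0^1k(a)e^{-(1+a)\lambda^2}da$. Smoothing by a diffusion is used in \cite{BGK}, and the cancellation of bias by combining bandwidths in \cite{SS}. Here this cancellation is carried out at a stopping time.

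\subsection{H\"older spaces}
For bounded $f$ we use the classical H\"older--Zygmund seminorm of a semigroup (see \cite{BB}),
\[
|f|_s:=\sup_{t>0}t^{-s/2}\|(I-P_t)^mf\|_\infty.
\]
For $A,B>0$, let $\bF^s(A,B)$ be the set of probability densities with $|f|_s\le A$ and $\|f\|_\infty\le B$.

We recall the standard approximation by Steklov means. The function $f^{[t]}:=\sum_{j=1}^m(-1)^{j-1}\binom mjS_{jt}^mf$ is smooth, and
\[
f-f^{[t]}=\int_{[0,1]^m}(I-P_{t(a_1+\dots+a_m)})^mf\,da.
\]
Together with the formula following (\ref{commute}), this gives
\begin{equation}\label{steklov}
\|f-f^{[t]}\|_\infty+t^m\|(f^{[t]})^{(m)}\|_\infty\le C|f|_st^{s/2}.
\end{equation}
Let $|f|_s\le A$, $\|f\|_\infty\le B$ and $t_j:=2^{-j}(B/A)^{2/s}$. With $v_0=f^{[t_0]}$ and $v_j=f^{[t_j]}-f^{[t_{j-1}]}$ we obtain
\begin{equation}\label{decomp}
f=\sum_{j\ge0}v_j\quad\text{uniformly},\qquad[v_j]_{t_j}\le CAt_j^{s/2}.
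\end{equation}
Since $s_0/2\le s/2\le m-1/2$, summing geometric series gives
\begin{equation}\label{geom}
\sum_{j\ge0}At_j^{s/2}\min(1,r/t_j)^m\le C\min(Ar^{s/2},B),\qquad0<r\le\infty.
\end{equation}

We now compare $|f|_s$ with the seminorm of \cite{CGW},
\[
\|f\|_{\dot\cH^s}=\sup_{y\ne z}\frac{|L^{\ell/2}f(y)-L^{\ell/2}f(z)|}{\rho(y,z)^{s-\ell}},
\]
where $\ell$ is the largest integer below $s$, so that $0<s-\ell\le1$. It is understood that $f$ lies in the $\bL^2$ domain of $L^{\ell/2}$, and that continuous versions of $f$ and $L^{\ell/2}f$ are taken. Comparisons of this type are familiar from \cite{CKP}; we include a proof.

\begin{proposition}\label{P:holder}
Let $(\cM,\rho)$ be a metric space whose balls have positive measure. Assume that $P_t=e^{-tL}$ is self-adjoint and maps bounded functions to continuous ones. Let $f$ be a bounded density.

$(\alpha)$ If
\begin{equation}\label{moment}
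\int\rho(y,z)p_t(y,z)\,d\mu(z)\le\kappa\sqrt t,\qquad y\in\cM,\ t>0,
\end{equation}
then $|f|_s\le C\kappa^{s-\ell}\|f\|_{\dot\cH^s}$.

$(\beta)$ Suppose that $\mu(\cM)<\infty$ and $|P_tu(y)-P_tu(z)|\le\kappa'(\rho(y,z)/\sqrt t)^\alpha\|u\|_\infty$ for all $u,y,z,t$, where $s-\ell<\alpha\le1$. Then $\|f\|_{\dot\cH^s}\le K|f|_s$, with $K=K(m,s,\alpha,\kappa')$.
\end{proposition}

\begin{proof}
$(\alpha)$ Let $u=L^{\ell/2}f$. By Jensen's inequality, $\|(I-P_t)u\|_\infty\le\|f\|_{\dot\cH^s}(\kappa\sqrt t)^{s-\ell}$. By the spectral theorem,
\[
(I-P_t)^mf=t^{\ell/2}\psi(tL)(I-P_t)u,\qquad\psi(z)=z^{-\ell/2}(1-e^{-z})^{m-1}.
\]
As $\ell\le2m-2$, the function $\psi$ is a product of $m-1$ factors $z^{-\gamma}(1-e^{-z})$ with $\gamma\in\{0,\frac12,1\}$. These are the Laplace transforms of the finite signed measures
\[
\delta_0-\delta_1,\qquad\pi^{-1/2}\big(r^{-1/2}-(r-1)^{-1/2}\one_{r>1}\big)dr,\qquad\one_{[0,1]}\,dr.
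\]
Thus $\psi(tL)$ increases essential suprema by a factor of at most $C$. This gives the required bound on $(I-P_t)^mf$ almost everywhere, and everywhere by continuity.

$(\beta)$ Let $|f|_s\le A$. The function $f$ is continuous, being the uniform limit of $f-(I-P_t)^mf$. Consider $v=v_j$ and $t=t_j$ in (\ref{decomp}), and note that $v^{(i)}=(-L)^iv$ in $\bL^2$. Applying (\ref{taylor}) at the times $t,2t,\dots,mt$ and inverting a Vandermonde matrix, we get $t^i\|v^{(i)}\|_\infty\le CAt^{s/2}$ for all $i\le m$.

Put $h=L^{\ell/2}v$. Then $h$ and $tLh$ are essentially bounded by $CAt^{(s-\ell)/2}$. For even $\ell$ this is immediate. For odd $\ell$ it follows from $\ell\le 2m-3$ and the formula $L^{1/2}u=(4\pi)^{-1/2}\int_0^\infty(u-P_ru)r^{-3/2}dr$, split at $r=t$. Since $h=\int_0^\infty e^{-a}P_{at}(h+tLh)\,da$, a version of $h$ satisfies
\[
|h(y)-h(z)|\le C(1+\kappa')At^{(s-\ell)/2}\min\big(1,\rho(y,z)/\sqrt t\big)^\alpha.
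\]
It remains to sum over $j$ and to use that $L^{\ell/2}$ is closed.
\end{proof}

In the setting of \cite{CGW}, integration of the Gaussian and H\"older bounds gives (\ref{moment}) and the smoothing inequality in $(\beta)$.

\section{Pointwise density estimation}\label{S:main}

For an estimator $\hat f$ of $f(x)$, let $\MSE_f(\hat f):=\mathbb E_f[(\hat f-f(x))^2]$. The minimax risk is
\[
R_n(x):=\inf_{\hat f}\sup_{f\in\bF^s(A,B)}\MSE_f(\hat f).
\]
Put $\phi(t):=\min(At^{s/2},1)$ for $0<t\le\infty$ and, for real $N\ge1$,
\begin{equation}\label{Psi}
\Psi_N(x):=\inf_\tau\Big\{\big(\Ex\phi(\tau)\big)^2+\frac{\|q_\tau\|_2^2}N\Big\},
\end{equation}
where the infimum runs over all rules. Our main result is the following.

\begin{theorem}\label{T:main}
Assume I and II. Let $A,B>0$, $x\in\cM$ and $n\in\bN$.

$(\alpha)$ For every rule $\tau$ and every $f\in\bF^s(A,B)$,
\[
\MSE_f(\hat f_{n,\tau}(x))\le C\big(\Ex\min(A\tau^{s/2},B)\big)^2+\frac{CB}n\|q_\tau\|_2^2.
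\]

$(\beta)$ If $\mu(\cM)=1$ and $B\ge2$, then
\begin{equation}\label{main}
c\,\Psi_n(x)\le R_n(x)+\frac1n\le CB^2\,\Psi_n(x).
\end{equation}
The constants depend only on $m$ and $s_0$.
\end{theorem}

The constant rule $\tau=t$ has $q_\tau=p_t(x,\cdot)$. Part $(\alpha)$ therefore gives:

\begin{corollary}\label{C:rate}
Suppose that for some $D,d>0$
\begin{equation}\label{diag}
\sup_x\|p_t(x,\cdot)\|_2^2\le Dt^{-d/2},\qquad0<t\le1.
\end{equation}
Then for $\tau=n^{-2/(2s+d)}$ and every bounded density $f$,
\[
\sup_x\MSE_f(\hat f_{n,\tau}(x))\le C\big(|f|_s^2+D\|f\|_\infty\big)n^{-\frac{2s}{2s+d}}.
\]
\end{corollary}

\begin{remark}
$(\alpha)$ In the setting of \cite{CGW} one has $\|p_t(x,\cdot)\|_2^2=p_{2t}(x,x)$, and (\ref{diag}) holds. Hence Corollary \ref{C:rate} and Proposition \ref{P:holder}$(\alpha)$ give (\ref{CGW}).

Positivity of $p_t$ is not listed among the axioms there, but it is not needed for this consequence. Indeed, the kernel of $I-(I-P_t)^m$ has bias at most $|f|_st^{s/2}$ and $\bL^2$ norm at most $2^m\|p_t(x,\cdot)\|_2$. Moreover, the proof of Proposition \ref{P:holder}$(\alpha)$ applies with $|p_t|$ in (\ref{moment}) and a constant depending on $\sup_{t,y}\|p_t(y,\cdot)\|_1$.

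$(\beta)$ When both parts of Proposition \ref{P:holder} apply, (\ref{main}) holds also for balls of $\dot\cH^s$, with constants depending in addition on $s,\alpha,\kappa,\kappa'$. Otherwise our lower bounds concern $\bF^s(A,B)$ only.

$(\gamma)$ The term $1/n$ is negligible when $n\Psi_n(x)$ is large. It cannot be omitted in general, since $R_n=0$ on a one-point space.

$(\delta)$ For $\mu(\cM)=\infty$ we prove a weighted lower bound, Proposition \ref{P:lower}. It gives the exact rate in Example \ref{E:ahlfors}, but we do not claim (\ref{main}) for all infinite measures.
\end{remark}

The proof has three parts: the variance, the bias and the lower bound.

\subsection{Estimation of the variance}

\begin{proposition}\label{P:var}
For every rule, $\|\cK_\tau\|_2\le3\bar k\|q_\tau\|_2$. Consequently the variance of $\hat f_{n,\tau}(x)$ is at most $9\bar k^2\|f\|_\infty\|q_\tau\|_2^2/n$.
\end{proposition}

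\begin{proof}
Let $u\in\bL^2(\mu)$ be bounded and put $u^*=\sup_tS_t|u|$. Then $|Q_tu|\le\bar ku^*$ for all $t$. By (\ref{action}) and (\ref{HDS}),
\[
\Big|\int\cK_\tau u\,d\mu\Big|\le\bar k\int q_\tau u^*\,d\mu\le3\bar k\|q_\tau\|_2\|u\|_2.
\]
The first claim follows by duality. The variance is at most $n^{-1}\int\cK_\tau^2f\,d\mu$.
\end{proof}

\subsection{Estimation of the bias}

For bounded $u$, put $b(u):=\int\cK_\tau u\,d\mu-u(x)$. The bias of $\hat f_{n,\tau}(x)$ is $b(f)$.

\begin{proposition}\label{P:bias}
If $f\in\bF^s(A,B)$, then $|b(f)|\le C\,\Ex\min(A\tau^{s/2},B)$.
\end{proposition}

\begin{proof}
Let $v$ be smooth and set
\[
Y_t:=\sum_{i<m}\frac{(-t)^i}{i!}v^{(i)}(Z_t),\qquad Y_0=v(x).
\]
For fixed $t$ and $y$, the function $r\mapsto\sum_{i<m}\frac{(-r)^i}{i!}P_{r-t}v^{(i)}(y)$ is locally absolutely continuous on $[t,\infty)$. Its derivative telescopes to $\frac{(-r)^{m-1}}{(m-1)!}P_{r-t}v^{(m)}(y)$. By the Markov property,
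\[
\big|\Ex[Y_r\mid\mathcal F_t]-Y_t\big|\le(r^m-t^m)\|v^{(m)}\|_\infty,\qquad0\le t\le r.
\]
Let $\zeta$ be a rule with values $r_1<\dots<r_J<\infty$, and let $r_0=0$. Taking expectations in
\begin{equation}\label{telescope}
Y_\zeta-Y_0=\sum_{i=0}^{J-1}(Y_{r_{i+1}}-Y_{r_i})\one_{\{\zeta>r_i\}}
\end{equation}
gives $|\Ex Y_\zeta-v(x)|\le\|v^{(m)}\|_\infty\Ex\zeta^m$. By (\ref{taylor}) and (\ref{moments}), we also have $|Q_\zeta v(Z_\zeta)-Y_\zeta|\le\bar k\zeta^m\|v^{(m)}\|_\infty$.

Now fix $t>0$ and take $\zeta=\tau\wedge t$. Replacing $\tau$ by $\zeta$ in (\ref{action}), with $u=v$, changes the right side by at most $2\bar k\|v\|_\infty\Px(\tau>t)$. Therefore
\[
|b(v)|\le(1+\bar k)\|v^{(m)}\|_\infty\Ex\zeta^m+2\bar k\|v\|_\infty\Px(\tau>t)
\le C[v]_t\,\Ex\big[\min(1,\tau/t)^m\big].
\]
The functional $b$ is linear and continuous for $\|\cdot\|_\infty$. We apply the last inequality to each term of (\ref{decomp}), with $t=t_j$, and sum by means of (\ref{geom}).
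\end{proof}

\subsection{The lower bound}
Put $T:=A^{-2/s}$. A probability density $w$ is a \emph{reference density} if
\[
0<w\le1,\qquad|w|_s\le A/2,\qquad P_tw\le e^{t/T}w\quad(t>0).
\]
If $\mu(\cM)=1$, then $w=1$ is a reference density. We write $\|u\|_w^2=\int u^2w\,d\mu$ and $\|u\|_{1/w}^2=\int u^2w^{-1}d\mu$. These norms are dual for the pairing $\int uv\,d\mu$. Let $\Psi_N^w(x)$ be defined by (\ref{Psi}), with $\|q_\tau\|_w$ in place of $\|q_\tau\|_2$.

We need a dual form of the maximal theorem: if $u_j\ge0$ and $0<t_j\le T$, then
\begin{equation}\label{dualmax}
\Big\|\sum_jS_{t_j}u_j\Big\|_{1/w}\le3e\Big\|\sum_ju_j\Big\|_{1/w}.
\end{equation}
To see this, let $P_t^*v(y)=\int p_t(z,y)v(z)\,d\mu(z)$. The semigroup $e^{-t/T}P_t^*$ contracts $\bL^\infty$ by invariance, and $\bL^1(w\mu)$ because $P_tw\le e^{t/T}w$. By (\ref{HDS}), for $v\ge0$ the function $v^\sharp=\sup_{t\le T}t^{-1}\int_0^tP_r^*v\,dr$ satisfies $\|v^\sharp\|_w\le3e\|v\|_w$. Since $\int v\sum_jS_{t_j}u_j\,d\mu\le\int v^\sharp\sum_ju_j\,d\mu$, (\ref{dualmax}) follows.

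The next lemma is the main step. Convex duality, in the spirit of \cite{DL}, produces a terminal cost $u$ which has no smoothness. We then build a smooth function from the level sets of $u$. The stopping rule linking the two is a barrier rule of the kind introduced by \cite{Root} for the Skorokhod embedding problem; see \cite{GOZ} for general Markov processes.

\begin{lemma}\label{L:bump}
Let $w$ be a reference density, $x\in\cM$ and $N\ge1$. There is a function $g$ with
\[
0\le g\le1,\qquad|g|_s\le A/2,\qquad\|g\|_{1/w}^2\le1/N,\qquad g(x)^2\ge c\,\Psi_N^w(x).
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=N^{-1/2}$ and $\psi=\inf_\tau\{\Ex\phi(\tau)+\varepsilon\|q_\tau\|_w\}$. Then $\Psi_N^w(x)\le\psi^2\le1$, the last inequality coming from $\tau=\infty$.

\emph{Step 1: the terminal cost.} We claim that there is $u\ge0$ with $\|u\|_{1/w}\le\varepsilon$ and
\begin{equation}\label{dual}
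\Ex\phi(\tau)+\int q_\tau u\,d\mu\ge\psi\qquad\text{for every rule }\tau.
\end{equation}
The pairs $(\Ex\phi(\tau),q_\tau)$ with $\|q_\tau\|_w<\infty$ form a convex set. Indeed, two rules can be mixed by splitting the range of $U$ into two intervals and rescaling $U$ on each. The ball $\{\|u\|_{1/w}\le\varepsilon\}$ is convex and weakly compact, and the left side of (\ref{dual}) is affine and continuous in the pair and in $u$ separately. The minimax theorem \citep{Sion} thus allows us to exchange the infimum over pairs with the maximum over the ball. This gives $u$ satisfying (\ref{dual}) whenever $\|q_\tau\|_w<\infty$, and we may replace $u$ by $|u|$.

For an arbitrary rule, let $\tau_J=\tau$ if $\tau<\infty$ and $q_\tau(Z_\tau)\le J$, and let $\tau_J=\infty$ otherwise. This is a rule with the bounded density $q_\tau\one_{\{q_\tau\le J\}}\le q_\tau$, and $\Ex\phi(\tau_J)\to\Ex\phi(\tau)$ as $J\to\infty$. So (\ref{dual}) holds for all rules.

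\emph{Step 2: the smooth function.} For $j\ge0$, put
\[
t_j=2^{-j}T,\qquad a_j=\phi(t_j)=2^{-js/2},\qquad E_j=\{u>a_j\},
\]
and define
\[
G:=\sum_{j\ge0}a_jS_{t_j/m}^m\one_{E_j}.
\]
Clearly $0\le G\le C$. By (\ref{smoothing}) and (\ref{geom}) with $B=1$, we have $|G|_s\le CA$.

Let $\pi$ be the law of the mean of $m$ independent uniform variables on $[0,1]$. Then $S_{t/m}^m=\int P_{\theta t}\,d\pi(\theta)$. As $\pi$ has density at most $m$, we have $S_{t/m}^m\one_E\le mS_t\one_E$. Moreover $\sum_ja_j\one_{E_j}\le Cu$, because the $a_j$ form a geometric sequence. Thus (\ref{dualmax}) gives $\|G\|_{1/w}\le C\varepsilon$.

\emph{Step 3: the value at $x$.} Fix $\theta\in(0,1]$ and $J\in\bN$. Inspect the process at the times $\theta t_J<\dots<\theta t_0$. Let $\tau$ be the first of these times $\theta t_j$ at which $Z_{\theta t_j}\notin E_j$, and let $\tau=\infty$ if there is none. Put $H=\sum_ja_j\one_{E_j}(Z_{\theta t_j})$. There are three cases.
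\begin{itemize}
\item If $\tau=\theta t_J$, then $\phi(\tau)+u(Z_\tau)\le2a_J$.
\item If $\tau=\theta t_j$ with $j<J$, then $Z_{\theta t_{j+1}}\in E_{j+1}$, so that $\phi(\tau)+u(Z_\tau)\le2a_j=2^{1+s/2}a_{j+1}\le2^{1+s/2}H$.
\item If $\tau=\infty$, then $\phi(\tau)=a_0\le H$.
\end{itemize}
Hence (\ref{dual}) yields
\[
\psi\le2a_J+2^{1+s/2}\sum_{j\ge0}a_jP_{\theta t_j}\one_{E_j}(x).
\]
Letting $J\to\infty$ and integrating against $\pi$, we obtain $\psi\le2^{1+s/2}G(x)$. The function $g=cG$, with $c$ small enough, has all the stated properties.
\end{proof}

We pass to risks by a two-point argument, in the constrained form of \cite{BL}.

\begin{proposition}\label{P:lower}
Let $w$ be a reference density, $B\ge2$ and $1\le\lambda\le n$. Every estimator $\hat f$ of $f(x)$ satisfies
\[
\sup_{f\in\bF^s(A,B)}\MSE_f(\hat f)+e^\lambda\,\MSE_w(\hat f)+\frac\lambda n\ge c\,\Psi^w_{n/\lambda}(x).
\]
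\end{proposition}

\begin{proof}
Take $g$ from Lemma \ref{L:bump} with $N=n/\lambda$. Then $\gamma:=\int g\,d\mu\le\|g\|_{1/w}\le\sqrt{\lambda/n}\le1$. The density $f=(w+g)/(1+\gamma)$ belongs to $\bF^s(A,2)$, and $f-w=(g-\gamma w)/(1+\gamma)$. Consequently
\[
\|f-w\|_{1/w}^2\le\|g\|_{1/w}^2-\gamma^2\le\lambda/n,\qquad f(x)-w(x)\ge\tfrac12g(x)-\sqrt{\lambda/n}.
\]
Under $w$, the likelihood ratio of the sample has second moment at most $(1+\lambda/n)^n\le e^\lambda$. By the Cauchy--Schwarz inequality,
\begin{align*}
f(x)-w(x)&\le\mathbb E_f|\hat f-f(x)|+\mathbb E_f|\hat f-w(x)|\\
&\le\MSE_f(\hat f)^{1/2}+e^{\lambda/2}\MSE_w(\hat f)^{1/2}.
\end{align*}
The claim follows from $g(x)^2\ge c\Psi^w_{n/\lambda}(x)$.
\end{proof}

Since $w\in\bF^s(A,B)$, the choice $\lambda=1$ gives
\begin{equation}\label{lowerw}
R_n(x)+1/n\ge c\,\Psi_n^w(x).
\end{equation}

\emph{End of the proof of Theorem} \ref{T:main}. Part $(\alpha)$ follows from Propositions \ref{P:var} and \ref{P:bias}. It implies $R_n(x)\le CB^2\Psi_n(x)$ for $B\ge1$. If $\mu(\cM)=1$, then
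\[
\Ex\phi(\tau)+\|q_\tau\|_2\ge\Px(\tau=\infty)+\Px(\tau<\infty)=1,
\]
so $1/n\le2\Psi_n(x)$. This proves the right inequality in (\ref{main}). The left one is (\ref{lowerw}) with $w=1$. \qed

\subsection{Unknown smoothness}
The best rules for different pairs $(s,A)$ need not be ordered. However, the minimum of two rules is a rule, and
\begin{equation}\label{lattice}
\Ex\phi(\tau\wedge\tau')\le\Ex\phi(\tau),\qquad q_{\tau\wedge\tau'}\le q_\tau+q_{\tau'}.
\end{equation}
This is enough for the comparison method of \cite{Lepski} and \cite{GL}. As we control only the second moment of $\cK_\tau$, we combine it with the median of means of \cite{NY}.

\begin{theorem}\label{T:adapt}
Let $B\ge2$, $n\ge3$ and $x\in\cM$.

$(\alpha)$ There is an estimator $f_n^*$ such that, simultaneously for all $s\in[s_0,2m-1]$ and $A\in[1/n,n]$,
\[
\sup_{f\in\bF^s(A,B)}\MSE_f(f_n^*)\le CB^2\big(\Psi_{n/\log n}(x)+1/n\big).
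\]

$(\beta)$ Let $\mu(\cM)=1$, $0<a\le1$ and $n\ge n_0(a,m,s_0)$. If $\hat f$ has mean squared error at most $n^{-2a}\Psi_{n/\log n}(x)$ at the uniform density, then
\[
\sup_{f\in\bF^s(A,B)}\MSE_f(\hat f)+\frac{\log n}n\ge ca\,\Psi_{n/\log n}(x).
\]
\end{theorem}

\begin{proof}
$(\alpha)$ Consider the pairs $(s',A')=(s_0+i/n,2^j/n)$, with integers $i,j\ge0$, that lie in the given range. For each of them choose a rule within $1/n$ of the corresponding infimum $\Psi_{n/\log n}(x)$. This gives a set $\mathcal T$ of at most $Cn^2$ rules.

Any $(s,A)$ has a neighbour in this grid with $|s-s'|\le1/n$ and $1\le A/A'\le2$. Their functions $\phi,\phi'$ are at most $1/n$ for $t\le n^{-4/s_0}$ and equal to $1$ for $t\ge n^{4/s_0}$. In between, they differ by a factor of at most $2e^{2/s_0}$. Hence $\phi\le C\phi'+1/n$ and $\phi'\le C\phi+1/n$, and so
\begin{equation}\label{grid}
\min_{\tau\in\mathcal T}\Big\{(\Ex\phi(\tau))^2+\frac{\log n}n\|q_\tau\|_2^2\Big\}\le C\big(\Psi_{n/\log n}(x)+1/n\big).
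\end{equation}

Let $\mathcal T'=\{\tau\wedge\tau':\tau,\tau'\in\mathcal T\}$, and let $J$ be the least integer with $J\ge8\log(n|\mathcal T'|)$. Then $J\le C\log n$. If $J>n$, then $n\le C$ and $f_n^*=0$ will do. Otherwise form $J$ disjoint blocks of observations, of equal size at least $n/(2J)$. For $\tau\in\mathcal T'$, let $\tilde f_\tau$ be a median of the block averages of $\cK_\tau(X_i)$, and let $\sigma(\tau)=9\bar k\sqrt{BJ/n}\,\|q_\tau\|_2$. Choose $\hat\tau\in\mathcal T$ minimizing
\[
\Gamma(\tau):=\sigma(\tau)+\max_{\tau'\in\mathcal T}\big(|\tilde f_\tau-\tilde f_{\tau\wedge\tau'}|-\sigma(\tau')\big)_+,
\]
and let $f_n^*$ be the projection of $\tilde f_{\hat\tau}$ on $[0,B]$.

Let $f\in\bF^s(A,B)$, and let $\delta(\tau)=CB\,\Ex\phi(\tau)$ be the bias bound given by Proposition \ref{P:bias}. By Proposition \ref{P:var} and Chebyshev's inequality, a block average is farther than $\sigma(\tau)$ from its mean with probability at most $1/4$. By Hoeffding's inequality, outside an event of probability $|\mathcal T'|e^{-J/8}\le1/n$ we have
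\[
|\tilde f_\tau-f(x)|\le\delta(\tau)+\sigma(\tau)\qquad\text{for all }\tau\in\mathcal T'.
\]
In that case (\ref{lattice}) gives $\Gamma(\tau)\le2\delta(\tau)+3\sigma(\tau)$ for $\tau\in\mathcal T$. Comparing both estimators with $\tilde f_{\tau\wedge\hat\tau}$, we find $|\tilde f_{\hat\tau}-\tilde f_\tau|\le\Gamma(\hat\tau)+\Gamma(\tau)\le2\Gamma(\tau)$. Therefore
\[
\MSE_f(f_n^*)\le\min_{\tau\in\mathcal T}\big(5\delta(\tau)+7\sigma(\tau)\big)^2+B^2/n,
\]
and (\ref{grid}) completes the proof of $(\alpha)$.

$(\beta)$ Apply Proposition \ref{P:lower} with $w=1$ and $\lambda=a\log n$. We have $\Psi_{n/\lambda}\ge a\Psi_{n/\log n}$. The term $e^\lambda\MSE_w(\hat f)\le n^{-a}\Psi_{n/\log n}(x)$ is absorbed when $n$ is large.
\end{proof}

\section{Spaces of arbitrary volume profile}\label{S:profile}

We turn to the supremum over $x$, as in (\ref{CGW}). Here the stopping problem can be solved up to constants. Define the \emph{volume profile}
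\[
V(t):=\inf\big\{\mu(E):\ \|S_t\one_E\|_\infty>1/2\big\}.
\]
It is the least measure of a set in which the process, suitably started, is expected to spend more than half of the period $[0,t]$. We put $1/0=\infty$.

\begin{theorem}\label{T:profile}
Let $\mu(\cM)=1$, $A>0$ and $B\ge2$.

$(\alpha)$ With $\Theta_n:=\min\big\{1,\inf_{t>0}\big(A^2t^s+\frac1{nV(t)}\big)\big\}$, we have
\[
c\,\Theta_n\le\sup_xR_n(x)+\frac1n\le CB^2\,\Theta_n,\qquad n\in\bN.
\]

$(\beta)$ Let $P_t=e^{-tL}$ be self-adjoint and $d>0$. Then $\sup_xR_n(x)=O(n^{-2s/(2s+d)})$ if and only if (\ref{diag}) holds for some $D$.
\end{theorem}

The lower bounds rest on the following lemma, which also serves in the examples.

\begin{lemma}\label{L:set}
Let $w$ be a reference density and $0<t\le T$. If $S_t\one_E(x)>1/2$, then
\[
\Psi_n^w(x)\ge c\min\Big\{A^2t^s,\ \Big(n\int_Ew^{-1}d\mu\Big)^{-1}\Big\}.
\]
\end{lemma}

\begin{proof}
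The function $v=S_t\one_E$ takes values in $[0,1]$, and $\|P_rv-v\|_\infty\le r/t$ by (\ref{commute}). Let $\tau$ be a rule and $\zeta=\tau\wedge t$. Using (\ref{telescope}) with $Y_r=v(Z_r)$, we obtain
\[
\frac12<v(x)\le\Ex v(Z_\zeta)+\frac{\Ex\zeta}t\le\int q_\tau v\,d\mu+\frac{2\,\Ex\zeta}t.
\]
If $\int q_\tau v\,d\mu\ge1/4$, then $\|q_\tau\|_w\|\one_E\|_{1/w}\ge c$ by (\ref{dualmax}). Otherwise $\Ex\zeta\ge t/8$. In that case $\Px(\tau>t/16)\ge1/16$, and so $\Ex\phi(\tau)\ge cAt^{s/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:profile}]
$(\alpha)$ By Theorem \ref{T:main}, it suffices to compare $\sup_x\Psi_n(x)$ with $\Theta_n$. Lemma \ref{L:set} gives
\begin{equation}\label{lowV}
\sup_x\Psi_n(x)\ge c\min\Big\{A^2t^s,\frac1{nV(t)}\Big\},\qquad0<t\le T.
\end{equation}
Since $V\le1$, we have $\Theta_n>0$. Choose $t$ with $A^2t^s=\Theta_n/2$. Then $t\le T$ and $1/(nV(t))\ge\Theta_n/2$, which proves the lower bound.

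For the upper bound, fix $t$ with $V=V(t)>0$. For bounded $u$, the set $E=\{|u|>(2/V)^{1/2}\|u\|_2\}$ has measure at most $V/2$. Hence $S_t\one_E\le1/2$, and
\[
\|S_tu\|_\infty\le\tfrac12\|u\|_\infty+(2/V)^{1/2}\|u\|_2.
\]
As $S_t$ contracts $\bL^2(\mu)$, the operator $W=S_t^{m+1}$ satisfies
\[
\|Wu\|_\infty\le2^{-m-1}\|u\|_\infty+2(2/V)^{1/2}\|u\|_2.
\]
Let $g$ be given by Lemma \ref{L:bump}, with $w=1$ and $N=n$. Since $W$ is an average of operators $P_r$ with $r\le(m+1)t$, (\ref{diff}) and (\ref{steklov}) give $\|(I-W)^mg\|_\infty\le CAt^{s/2}$. Expanding the power, we get
\[
\|g\|_\infty\le CAt^{s/2}+2^m\|Wg\|_\infty\le CAt^{s/2}+\tfrac12\|g\|_\infty+C(nV)^{-1/2}.
\]
Thus $\Psi_n(x)\le Cg(x)^2\le C(A^2t^s+1/(nV))$. Also $\Psi_n(x)\le1$.

$(\beta)$ Sufficiency is Corollary \ref{C:rate}. For necessity, let $K_1,K_2,\dots$ denote constants independent of $n$ and $t$. By (\ref{main}) and (\ref{lowV}),
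\[
\min\Big\{A^2t^s,\frac1{nV(t)}\Big\}\le K_1n^{-\frac{2s}{2s+d}},\qquad n\in\bN,\ 0<t\le T.
\]
The least $n$ for which the right side is smaller than $A^2t^s$ satisfies $n\le K_2t^{-(2s+d)/2}$. Using this $n$, we get $1/V(t)\le K_3t^{-d/2}$ for $t\le T$.

Let $s_t(y,z)$ be the kernel of $S_t$, which is symmetric almost everywhere. For each $y$, the set $\{z:s_t(y,z)>2/V(t)\}$ has measure at most $V(t)/2$. Hence $s_t(y,\cdot)$ has integral at most $1/2$ over it. Applying Schur's test to this part of the kernel gives
\[
\langle S_tu,u\rangle\le\tfrac12\|u\|_2^2+\frac2{V(t)}\|u\|_1^2.
\]
By the spectral theorem, $\|u\|_2^2-\langle S_tu,u\rangle\le\frac t2\langle Lu,u\rangle$ on the domain of $L$. We arrive at the Nash inequality
\[
\|u\|_2^2\le t\langle Lu,u\rangle+4K_3t^{-d/2}\|u\|_1^2,\qquad0<t\le T.
\]

We finish with the argument of \cite{Nash}. Let $u\in\bL^2(\mu)$ with $\|u\|_1\le1$, and consider the non-increasing function $y(r)=\|P_ru\|_2^2$. As long as $t=(8K_3/y)^{2/d}\le T$, the inequality applied to $P_ru$ gives $-y'\ge(8K_3)^{-2/d}y^{1+2/d}$. Hence $y(r)\le K_4r^{-d/2}$ for $r\le1$. By duality, $|P_ru|^2\le K_4r^{-d/2}\|u\|_2^2$ almost everywhere, for every $u\in\bL^2(\mu)$. Applying $P_r$ once more, we get the same bound for $|P_{2r}u(x)|^2$ at every $x$. This is (\ref{diag}).
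\end{proof}

\section{Illustrations}\label{S:ex}

In this section $A=1$ and $B=2$, so that $T=1$. Open balls are denoted by $\mathsf B(x,h)$. Under (\ref{moment}), Markov's inequality gives
\begin{equation}\label{ball}
S_t\one_{\mathsf B(x,h)}(x)>1/2\qquad\text{for }t=h^2/(4\kappa^2).
\end{equation}

\begin{example}[Ahlfors regular spaces]\label{E:ahlfors}
Assume that $\mu(\cM)=\infty$, that (\ref{moment}) and (\ref{diag}) hold, and that $\mu(\mathsf B(x,h))\le c_1h^d$ for $h\le1$. This covers the setting of \cite[Theorem 3.1]{CGW} with $p_t\ge0$. Then $R_n(x)\asymp n^{-2s/(2s+d)}$ as $n\to\infty$, at each $x$.

Only the lower bound needs proof. Choose a density $v$ with $0<v\le2^{-m-1}$ that is bounded away from zero on $\mathsf B(x,1)$, and put $w=\int_0^\infty e^{-a}P_aS_1^mv\,da$. Then $P_tw\le e^tw$, and $|w|_s\le1/2$ by (\ref{smoothing}). So $w$ is a reference density. It is an average of the functions $P_tv$ against a law charging every interval $(0,\varepsilon)$. By (\ref{moment}), it is therefore bounded away from zero on $\mathsf B(x,1/2)$. Now apply (\ref{lowerw}), Lemma \ref{L:set} and (\ref{ball}) with $h=n^{-1/(2s+d)}$.
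\end{example}

\begin{example}[Spheres, uniformly in the dimension]
Let $\cM=\bS^d$, $d\ge2$, with the uniform probability measure and $L=-\Delta/d$, which has spectral gap $1$. Then
\[
c\,n^{-\frac{2s}{2s+d}}\le R_n(x)\le C\,n^{-\frac{2s}{2s+d}}\qquad\text{for all $n$ and all $d$},
\]
with constants \emph{independent of $d$}.

The eigenvalues are $\nu(\nu+d-1)/d$, $\nu\ge0$, and their multiplicities $d_\nu$ satisfy $\sum_\nu d_\nu z^\nu=(1+z)(1-z)^{-d}$. Since $t\nu^2/d\ge2\nu\sqrt t-d$, for $t\le1$ we have
\[
\|p_t(x,\cdot)\|_2^2\le e^d\sum_\nu d_\nu e^{-2\nu\sqrt t}\le2e^d\big((1-e^{-2})\sqrt t\big)^{-d}\le(49/t)^{d/2}.
\]
Let $h=n^{-1/(2s+d)}$. The upper bound follows by taking $\tau=49h^2$ if $7h\le1$, and $\tau=\infty$ otherwise.

For the chordal distance, $\Ex|Z_t-x|^2=2(1-e^{-t})$, so (\ref{moment}) holds with $\kappa=\sqrt2$. A cap of angular radius $\theta\le\pi/2$ has measure at most $\sin^d\theta$, whence $\mu(\mathsf B(x,h))\le h^d$. Lemma \ref{L:set}, (\ref{ball}) and (\ref{main}) give $R_n(x)+1/n\ge ch^{2s}$. As $nh^{2s}\ge n^{1/(s+1)}$, the term $1/n$ is absorbed for $n\ge C$. The remaining $n$ are covered because $R_n(x)$ is non-increasing in $n$.
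\end{example}

\begin{example}[Infinite-dimensional tori]
Let $\cM=(\mathbb R/2\pi\mathbb Z)^{\bN}$, with Haar probability measure and $L=-\sum_jj^a\partial_j^2$, $a>0$. Then
\[
R_n(x)\asymp(\log n)^{-as}\qquad\text{as }n\to\infty.
\]
Indeed, let $\vartheta(r)=\sum_{\nu\in\mathbb Z}e^{-r\nu^2}$. Parseval's identity and comparison with an integral give
\[
\log\|p_t(x,\cdot)\|_2^2=\sum_j\log\vartheta(2j^at)\le K_at^{-1/a}.
\]
The constant rule $\tau=(2K_a/\log n)^a$ yields the upper bound.

For the lower bound, let $N$ be the least integer with $N\ge8\log n$, and put
\[
E=\Big\{y:\frac1N\sum_{j\le N}\cos(y_j-x_j)\ge\frac12\Big\}.
\]
Hoeffding's inequality gives $\mu(E)\le e^{-N/8}\le1/n$, and Markov's inequality gives $\Px(Z_r\notin E)\le2N^ar$. So Lemma \ref{L:set} applies with $t=N^{-a}/4$.
\end{example}

\begin{example}[A point where a random bandwidth is needed]
Glue countably many copies of $\bS^2$ at their north poles $o$, and call the common point $x$. Give the $j$th copy, $j\ge1$, the uniform measure of mass $3\cdot4^{-j}$. The process is Brownian motion on each copy. Started at $x$, it enters copy $j$ with probability $2^{-j}$ and stays there. Assumptions I and II hold. If $\pi_t$ is the heat kernel of $\bS^2$ for the uniform probability measure, then
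\[
p_t(x,y)=\tfrac13\,2^j\pi_t(o,y)\qquad\text{for $y$ in copy $j$}.
\]
Likewise, the kernel at $x$ of a spectral multiplier has the form $\frac132^jH(y)$, with $H$ independent of $j$. Each copy contributes $\frac13\|H\|^2_{\bL^2(\bS^2)}$ to its squared $\bL^2$ norm. So at $f=1$ a spectral kernel estimator has infinite mean squared error, unless it vanishes identically.

Nevertheless $R_n(x)\asymp n^{-s/(s+1)}$. Let $h=n^{-1/(2s+2)}$. On copy $j$, stop at $\tau=j^2h^2$ if $jh\le1$, and put $\tau=\infty$ otherwise. Then
\[
\Ex\phi(\tau)\le\sum_j2^{-j}(jh)^s\le Ch^s,\qquad\|q_\tau\|_2^2\le C\sum_j(jh)^{-2}\le Ch^{-2},
\]
which gives the upper bound. The lower bound follows from Lemma \ref{L:set} with $t=ch^2$, taking for $E$ the caps of radius $h$ about $x$ in the first two copies.
\end{example}

\end{document}
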